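# LOCATION CONSISTENCY OF THE TIME-VARYING HIDDEN MARKOV MODEL WITHOUT MESSAGE PASSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Time-Varying Hidden Markov Model (**TV-HMM**) detects change points by starting with too many and letting the surplus ones merge. Its main theorem says that each variational marginal concentrates at the right end of a true regime, with explicit polynomial and exponential rates. The existing argument estimates forward and backward messages by two inductions, each with several cases. We give a short proof that computes no message. One likelihood inequality, valid for all segmentations at once, reduces the exponential rates to a geometric series. Shifting one coordinate then gives the polynomial rate. The probabilistic tools are the law of large numbers and Kolmogorov's inequality. The sampling assumption printed with the theorem is self-contradictory, so we replace it by one that equally spaced data satisfy. For such data we recover every stated rate, uniformly in the location.

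## 1 INTRODUCTION

Offline Change Point Detection (CPD) asks where the distribution of an observed sequence changes, usually without knowing how often it does. The TV-HMM of Anonymous (n.d.), which we call *the original paper*, cuts the time axis into equal blocks and fits a Gaussian to each. A variational update then moves the block boundaries. Theorem 1 of that paper describes where they go.

The localization of change points has a long history. Hinkley (1970) related the error of the maximum likelihood estimator to random walks with negative drift. Yao & Au (1989) and Bai (1994) showed that least squares errs by $O_p(1)$ observations. On the Bayesian side, Lian (2008) obtained this rate for a posterior distribution through covering numbers and general contraction theorems. Rigaill et al. (2010) expressed location marginals as exact sums over segmentations. Berlind et al. (2025) proved localization rates for single change models, which they combine by variational inference. These results do not determine where the surplus boundaries of TV-HMM end up.

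The only argument we know for that statement is Appendix C of the original paper. It derives the order of every forward message, then of every backward message, and finally multiplies and normalizes them. Each stage is split according to the relative positions of the boundaries and the change points. We work with the joint distribution instead. Our contributions are these:

1) We replace both inductions by one bound: up to an $O_p(1)$ term, a segmentation loses a fixed amount of log-likelihood for each observation it misplaces.

2) We derive all the rates from this bound by two elementary maps on segmentations, a clipping and a shift. The resulting estimates control whole tails, account for the error in the fitted parameters, and allow a regime to recur.

3) We identify the places where the printed statement needs repair, and explain each repair in **Section** 3.

The model, the rates, and the idea of comparing correctly and incorrectly aligned likelihoods come from the original paper. Splitting a log-likelihood ratio into drift and fluctuation is the classical method of the first three works above. Bounding a normalizing constant by the prior mass of a good set is standard in Bayesian asymptotics (Schwartz, 1965; Ghosal et al., 2000). No result of these papers is used in our proof.

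## 2 TV-HMM AS A DISTRIBUTION ON SEGMENTATIONS

There are $N$ observations in $\mathbb R^D$, taken at deterministic times in $(0,T]$. The candidate locations form a grid $G=\{0,h,2h,\dots,T\}$, whose mesh $h$ may depend on $N$. This covers both settings of the original paper: fixed time stamps with more and more data between them, and one candidate per observation. For $m\le n$, let $\nu(m,n)=\nu(n,m)$ be the number of observations in $(m,n]$.

### 2.1 Segmentations and Transition Weights

A *segmentation* is a sequence $\mathbf t=(t_1\le\dots\le t_{M-1})$ in $G$, with $t_0=0$ and $t_M=T$. It gives *label* $i$ to the observations in $(t_{i-1},t_i]$, which may be empty. Our event $t_i=n$ is written $\mathbf t_i(n)=1$ in the original paper.

The original proof gives weight $N^{(m-T)/T}$ to a transition out of location $m$. We include the closing transition to $T$, as Equation 2 of that paper does. The prior weight of a segmentation is then

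$$
\pi(\mathbf t)=\prod_{i=1}^{M}N^{(t_{i-1}-T)/T}\ \propto\ N^{(t_1+\dots+t_{M-1})/T}. \tag{1}
$$

### 2.2 The Variational Update

*Block* $i$ is the interval $((i-1)T/M,\ iT/M]$. Let $\hat p_i$ be the Gaussian density with the sample mean and covariance of that block. The E-step from this initialization, on the full data, returns

$$
Q(\mathbf t)\ \propto\ \pi(\mathbf t)\prod_{i=1}^{M}\ \prod_{y\text{ with label }i}\hat p_i(y). \tag{2}
$$

This is the distribution analyzed in the original proof, where the messages serve to compute its marginals.

### 2.3 Theoretical Analysis

The constants $T,D,M$ and $K\ge1$ are fixed, and $N\to\infty$.

**A1**: The fixed points $0=T_0<T_1<\dots<T_{K+1}=T$ belong to $G$. The observations are independent. Those in *regime* $k$, the interval $(T_{k-1},T_k]$, have a fixed nondegenerate Gaussian density $p_k$, and $p_k\ne p_{k+1}$.

**A2′**: For some constant $a>0$, all distinct $m,n\in G$ satisfy $\nu(m,n)\ge aN^{|n-m|/T}$. Each nonempty intersection of a block with a regime holds a fraction of the sample that tends to a positive limit.

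**A3**: For $1\le k\le K$, the point $T_k$ is interior to a block, whose index is denoted $M_k$. Each regime contains a whole block. Put $M_0=0$ and $M_{K+1}=M$. The indices $M_1,\dots,M_K$ are *junction* indices, and the other indices in $\{1,\dots,M-1\}$ are *non-junction* indices.

Call the sampling *regular* if the observation times are $jT/N$ and $h$ is a multiple of $T/N$. Regular sampling satisfies A2′ with $a=1/2$. Indeed, $N^x\le 2Nx$ holds at $x=1/N$ and at $x=1$, hence between them by convexity.

**Theorem 1** (Location Consistency). *Under A1, A2′ and A3, there are a constant $c>0$ and random variables $R=R_N=O_p(1)$ such that the following bounds hold simultaneously for all $i$ and all $n\in G$.*

- *For a non-junction index, $M_{k-1}<i<M_k$ with $1\le k\le K+1$:*

$$
Q(t_i=n)\ \begin{cases}
\ \ge 1-R\,N^{-h/T} & \text{if } n=T_k,\\[2pt]
\ \le R\,N^{-(T_k-n)/T} & \text{if } n\in[T_{k-1},T_k),\\[2pt]
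\ \le R\exp\!\big(-cN^{\min\{|n-T_k|,\,|n-T_{k-1}|\}/T}\big) & \text{if } n\notin[T_{k-1},T_k].
\end{cases}
$$

- *For a junction index, $i=M_k$ with $1\le k\le K$:*

$$
Q(t_i=n)\ \begin{cases}
\ \ge 1-R\exp\!\big(-cN^{h/T}\big) & \text{if } n=T_k,\\[2pt]
\ \le R\exp\!\big(-cN^{|n-T_k|/T}\big) & \text{otherwise.}
\end{cases}
$$

*Each upper bound also holds for the tail at $n$, meaning the event $\{t_i\le n\}$ if $n<T_k$ and $\{t_i\ge n\}$ if $n>T_k$. Under regular sampling one may take $c=1$.*

**Remark.** On a fixed grid, $Q(t_i=T_k)\to1$ in probability. With probability tending to one, the distinct marginal modes in $(0,T)$ are therefore exactly $T_1,\dots,T_K$, so the number of change points is recovered too. On any grid, the tail bounds give $Q(|t_i-T_k|\ge\varepsilon)\to0$ in probability for each $\varepsilon>0$. The proof is in Appendix B.

## 3 A CLOSER LOOK AT THEOREM 1

This section compares Theorem 1 with the printed statement. The proof does not depend on it.

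### 3.1 The Sampling Assumption

The original assumption A2 gives every interval $[m,n]$ a total of $O(N^{(n-m)/T})$ observations, out of $N$ in all. Applied to the two halves of $[0,T]$, it yields $N=O(\sqrt N)$. Read literally, the printed theorem is thus vacuous, and a meaningful proof must change this hypothesis.

The first part of A2′ keeps that order of magnitude as a lower bound, which is what produces the exponential rates. The second part secures two facts that the original argument takes for granted. Blocks within one regime give interchangeable fits, and a junction block fits neither adjacent regime.

### 3.2 The Form of the Bounds

The printed polynomial bound is $N^{-(n-T_k)/T}$, which exceeds one for $n<T_k$. The original appendix has the stronger bound $N^{-(T_k-n)/T}$ and states its estimates in probability. We follow the appendix on both points.

The printed value $Q(t_i=T_k)=1$ must be read as a limit, since every segmentation has positive weight. Theorem 1 gives this limit whenever $h\log N\to\infty$.

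The limit is false under regular sampling with $h=T/N$. Given a segmentation with $t_{M_k}=T_k$, move to $T_k+h$ every coordinate $t_j=T_k$ with $j\ge M_k$. This map is at most $M$-to-one, increases $\pi$, and relabels only the observation at time $T_k+h$. Hence

$$Q(t_{M_k}=T_k)\le O_p(1)\,Q(t_{M_k}=T_k+h).$$

This agrees with the classical failure of exact recovery (Hinkley, 1970; Jandhyala et al., 2006). All bounds of Theorem 1 remain valid on this grid.

### 3.3 The Initialization and the Weights

The original induction passes through a whole block in each regime. We state this in A3 because the conclusion can fail without it.

Take regular sampling with $T=M=4$, $h=1/4$, $T_1=5/4$ and $T_2=9/4$. Let the regimes be centered with variances $1,5,1$. The fitted variances tend to $1,4,2,1$, so label 2 is the best fit to the middle regime. There are finitely many segmentations, and $\log\pi=O(\log N)$. By the law of large numbers, $Q$ concentrates on $(T_1,T_2,T_2)$. The junction boundary $t_{M_1}=t_2$ therefore goes to $T_2$ instead of $T_1$.

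The original paper describes its transition rows as uniform, counting locations by its A2. We have kept the numerical weights (1) that its proof uses. Suppose instead that the rows were exactly uniform on $G\cap[m,T]$. Then (6) below holds with $a=1$, so the exponential bounds survive. On a fixed grid, however, Lemma 2 gives $1/Q(\mathbf t)=O_p(1)$ for every segmentation that misplaces no observation. A boundary between two blocks of one regime then does not concentrate. The polynomial rate is thus a property of the weights (1).

## 4 CONCLUSION

Location consistency of TV-HMM rests on two effects. The likelihood confines each boundary to a regime or to a change point, and the transition weights push the surplus boundaries to the right end of their regime. Treating these effects separately removes the need to analyze messages. Like the original argument, ours concerns the full-data E-step from the block initialization. It makes no claim about later iterations or subsampling.

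## REFERENCES

Anonymous (n.d.). Change point detection via variational time-varying hidden Markov model. Manuscript.

J. Bai (1994). Least squares estimation of a shift in linear processes. *Journal of Time Series Analysis* 15, 453–472.

D. Berlind, L. Cappello and O. H. Madrid Padilla (2025). A Bayesian framework for change-point detection with uncertainty quantification. arXiv:2507.01558.

S. Ghosal, J. K. Ghosh and A. W. van der Vaart (2000). Convergence rates of posterior distributions. *Annals of Statistics* 28, 500–531.

D. V. Hinkley (1970). Inference about the change-point in a sequence of random variables. *Biometrika* 57, 1–17.

V. K. Jandhyala, S. B. Fotopoulos and D. M. Hawkins (2006). On the inconsistency of the change-point estimator for the NE family. *Metrika* 63, 309–315.

H. Lian (2008). Posterior convergence and model estimation in Bayesian change-point problems. arXiv:0808.2700.

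G. Rigaill, E. Lebarbier and S. Robin (2010). Exact posterior distributions over the segmentation space and model selection for multiple change-point detection problems. arXiv:1004.4347.

L. Schwartz (1965). On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 4, 10–26.

Y.-C. Yao and S. T. Au (1989). Least-squares estimation of a step function. *Sankhyā A* 51, 370–381.

## A PRELIMINARY

### A.1 Partial Sums

Let $S_r$ be the partial sums of i.i.d. centered random vectors with finite variance. Kolmogorov's inequality, applied to each coordinate, and the strong law of large numbers give respectively

$$
\max_{r\le N}|S_r|=O_p(\sqrt N),\qquad \sup_{r\ge0}\,(|S_r|-\varepsilon r)<\infty\ \text{ a.s. for each }\varepsilon>0. \tag{3}
$$

### A.2 The Block Fits

Regard $\phi(y)=(1,y,yy^\top)$ as a vector. A nondegenerate Gaussian density has the form $\log p=\eta(p)\cdot\phi$, where $\eta(p)$ depends smoothly on the moments $\mathbb E_p\phi$. Put $\Delta_{ik}=\eta(\hat p_i)-\eta(p_k)$. By A2′ and the law of large numbers, the moments of $\hat p_i$ converge in probability to those of a Gaussian $q_i$.

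Call $i$ an *own label* of regime $k$ if block $i$ lies inside that regime. In this case $q_i=p_k$, and the sample moments have error $O_p(N^{-1/2})$. The divergence $\mathrm{KL}(p_k\|\cdot)$ is smooth in the moments and has minimum zero at $p_k$. Hence

$$
|\Delta_{ik}|=O_p(N^{-1/2}),\qquad \mathrm{KL}(p_k\|\hat p_i)=O_p(N^{-1}). \tag{4}
$$

For a junction index $i=M_k$, the moments of $q_i$ are a strict convex combination of those of $p_k$ and $p_{k+1}$. So $q_i$ is nondegenerate and differs from both.

## B PROOF OF THEOREM 1

Throughout, $N$ is large. The letter $R$ denotes an $O_p(1)$ variable that may change between lines but never depends on the segmentation or the location.

Given $\mathbf t$, let $J_{ik}$ be the run of observations in regime $k$ with label $i$. An observation is *misplaced* if its label is not an own label of its regime. Let $w=w(\mathbf t)$ count the misplaced observations. Dividing (2) by the true likelihood gives

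$$
Q(\mathbf t)\propto\pi(\mathbf t)e^{L(\mathbf t)},\qquad L(\mathbf t)=\sum_{i,k}\sum_{y\in J_{ik}}\log\frac{\hat p_i(y)}{p_k(y)}.
$$

**Lemma 1.** *There is a constant $\kappa>0$ such that $\sum_{i,k}|J_{ik}|\,\mathrm{KL}(p_k\|q_i)\ge\kappa w$ for every segmentation.*

This is immediate if $q_i=p_k$ only for own labels. The proof is needed only to allow coincidences, such as a recurring regime.

**Proof.** Call an observation in $J_{ik}$ *matched* if $q_i=p_k$. Each unmatched observation adds at least a fixed positive amount to the sum. If some regime has no matched observation, then by A2′ the sum is at least a constant times $N$, and $N\ge w$.

Otherwise, choose any matched observation from each regime. Give rank $2k$ to the own labels of regime $k$, and rank $2k+1$ to the junction label $M_k$. Write $2k+e_k$ for the rank of the label of the $k$-th chosen observation. These ranks increase strictly, because labels are ordered and $p_k\ne p_{k+1}$. Together with Appendix A.2, this gives

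$$
e_{k+1}\ge e_k-1,\qquad e_k\ne\pm1,\qquad e_1\ge0\ge e_{K+1}.
$$

An integer sequence that drops by at most one per step and avoids $\pm1$ can neither become negative nor return from a positive value to zero. So every $e_k$ is zero. The choice was arbitrary, so no matched observation is misplaced, and at least $w$ observations are unmatched. $\square$

**Lemma 2.** *For all segmentations, $L(\mathbf t)\le R-\kappa w/2$. For all those with $w=0$, also $L(\mathbf t)\ge-R$.*

**Proof.** For a run $J$ in regime $k$, put $Z(J)=\sum_{y\in J}(\phi(y)-\mathbb E_{p_k}\phi)$. Since $\Delta_{ik}\cdot\mathbb E_{p_k}\phi=-\mathrm{KL}(p_k\|\hat p_i)$, we have the algebraic identity

$$
L(\mathbf t)=\sum_{i,k}\Big(\Delta_{ik}\cdot Z(J_{ik})-|J_{ik}|\,\mathrm{KL}(p_k\|\hat p_i)\Big). \tag{5}
$$

Each $Z(J)$ is a difference of two partial sums. By (3) and (4), the terms in which $i$ is an own label of regime $k$ are therefore $O_p(1)$, uniformly in $\mathbf t$. This settles the case $w=0$.

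Labels are ordered, so the misplaced observations of a regime form an initial run and a final run. Every remaining $J_{ik}$ is thus a difference of two initial runs, or of two final runs, each of length at most $w$. Apply the second part of (3) from both ends of each regime. For each fixed $\varepsilon>0$, this gives

$$|Z(J_{ik})|\le R+2\varepsilon w.$$

Choose a constant $B>\sum_{i,k}|\eta(q_i)-\eta(p_k)|$. With probability tending to one, $\sum_{i,k}|\Delta_{ik}|\le B$ and $\mathrm{KL}(p_k\|\hat p_i)\ge\mathrm{KL}(p_k\|q_i)-\kappa/4$ for all $i,k$. By Lemma 1, the remaining terms of (5) then total at most

$$B(R+2\varepsilon w)-3\kappa w/4.$$

Take $\varepsilon=\kappa/(8B)$. Enlarging $R$ on the exceptional event keeps it $O_p(1)$. $\square$

**Proof of Theorem 1.**

**1. Clipping.** Call $i$ *free* if blocks $i$ and $i+1$ lie in one regime $k$, and then set $I_i=[T_{k-1},T_k]$. By A3, any other index is $M_k-1$ or $M_k$ for exactly one $k\le K$, and then we set $I_i=\{T_k\}$.

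Let $\mathcal P$ be the set of segmentations with $t_i\in I_i$ for all $i$. Let $\pi^\circ$ be the restriction of $\pi$ to $\mathcal P$, normalized to a probability. On $\mathcal P$ we have $w=0$, so Lemma 2 gives $\sum_{\mathbf t}\pi(\mathbf t)e^{L(\mathbf t)}\ge e^{-R}\pi(\mathcal P)$.

For any $\mathbf t$, let $\bar t_i$ be the point of $I_i$ nearest to $t_i$, and put $\nu_i=\nu(t_i,\bar t_i)$. Both endpoints of $I_i$ are nondecreasing in $i$, so $\bar{\mathbf t}\in\mathcal P$. All observations between $t_i$ and $\bar t_i$ are misplaced:

- If $t_i>\bar t_i=T_l$, they come after $T_l$ but have labels at most $i\le M_l$.
- If $t_i<\bar t_i=T_l$, they come no later than $T_l$ but have labels at least $i+1\ge M_l$.

Thus $w\ge\frac1M\sum_j\nu_j$. Moreover, (1) and A2′ give

$$
\pi(\mathbf t)\le\pi(\bar{\mathbf t})\prod_j(1+\nu_j/a). \tag{6}
$$

Put $\gamma=\kappa/(6M)$. Since $(1+x/a)e^{-\gamma x}$ is bounded for $x\ge0$, Lemma 2 yields

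$$
Q(\mathbf t)\le R\,\pi^\circ(\bar{\mathbf t})\,e^{-2\gamma\sum_j\nu_j}.
$$

Every grid cell contains an observation. So, given $\bar{\mathbf t}$, each value of $\nu_j$ arises from at most two values of $t_j$. The sum of $e^{-\gamma\sum_j\nu_j}$ over all $\mathbf t$ with a given $\bar{\mathbf t}$ is therefore at most $(2/(1-e^{-\gamma}))^{M}$. Consequently, for all $A\subseteq\mathcal P$ and $r\ge0$,

$$
Q(\bar{\mathbf t}\in A,\ \nu_i\ge r)\le R\,\pi^\circ(A)\,e^{-\gamma r}. \tag{7}
$$

**2. The exponential rates.** Let $n\notin I_i$, let $\bar n$ be the nearest point of $I_i$, and put $x=|n-\bar n|/T$. Taking $A=\mathcal P$ in (7) gives

$$
Q(\text{tail at }n)\le R\,e^{-\gamma\nu(n,\bar n)}\le R\exp(-\gamma aN^{x}). \tag{8}
$$

For a junction index $I_i=\{T_k\}$, and for a non-junction index $T_k\in I_i\subseteq[T_{k-1},T_k]$. So (8) proves both exponential bounds with $c=\gamma a$.

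Under regular sampling, $\nu(n,\bar n)=Nx$. Also $x\le\beta:=\max(T_K,\,T-T_1)/T<1$. For large $N$, convexity gives $N^x\le1+xN^\beta/\beta\le1+\gamma Nx$. The first inequality in (8) then allows $c=1$.

**3. The polynomial rate.** Let $i$ be a non-junction index and let $n\in[T_{k-1},T_k)$. If $i$ is not free, the bound follows from (8) and $e^{-u}\le1/u$.

Let $i$ be free. Given $\mathbf t\in\mathcal P$ with $t_i\le n$, add $T_k-n$ to $t_i$ and sort the free coordinates of regime $k$. They remain in $G\cap[T_{k-1},T_k]$, so the result lies in $\mathcal P$. By (1), its weight is $N^{(T_k-n)/T}\pi(\mathbf t)$. The map is at most $M$-to-one, since the image and the position of the moved coordinate determine $\mathbf t$. Hence

$$
\pi^\circ(t_i\le n)\le M\,N^{-(T_k-n)/T}.
$$

For any segmentation, $t_i\le n$ implies $\bar t_i\le n$. So (7) with $r=0$ gives $Q(t_i\le n)\le R\,N^{-(T_k-n)/T}$.

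**4. The mass at $T_k$.** The event $t_i\ne T_k$ is the union of the tails at $T_k-h$ and $T_k+h$, the latter being empty if $T_k=T$. Subtracting their bounds from one proves the junction case. For the non-junction case, use $e^{-u}\le1/u$ once more on the right tail. $\square$
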